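# On Hashing Stochastic Classifiers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter, Gupta and Narasimhan showed that a stochastic classifier can be made deterministic, with controlled error on finitely many metrics, by comparing its output with thresholds drawn from a pairwise independent hash. We give a short proof of their theorem, with the same hypotheses and constants. The proof measures the rounding error from the classifier's own probability, so that the main term of the bound can be read off from a quadratic identity. The same few lines also prove their theorem on stochastic ensembles.

## 1 Introduction

Training under constraints, such as fairness constraints, often produces a classifier that flips a coin at prediction time. Cotter et al. [1] asked how much is lost by removing the coin. Their main result [1, Theorem 3] groups the instances into clusters, hashes each cluster to a threshold, and bounds the resulting change in each metric. Its proof introduces a quantized copy of the classifier and carries out a long covariance calculation over pairs of examples. The calculation is then repeated for ensembles [1, Theorem 4].

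We replace both calculations with one short lemma. Its starting point is that if a number $t\in[0,1]$ is rounded to $0$ or $1$, by any rule, then the error $e$ satisfies $(e+t)(e+t-1)=0$. Equivalently,

$$e^2=t(1-t)+(1-2t)\,e. \tag{1}$$

The squared error is therefore an *affine* function of the error, and a bound on the bias is already a bound on the second moment.

### 1.1 Related Work

The constructions and bounds below, and the plan of bounding bias and variance before applying Chebyshev's inequality, belong to Cotter et al. [1]. Theirs is the only earlier proof of the full statement that we know. Wu et al. [2] state a coarser version, in terms of the largest cluster mass, and prove an analogue for locality-sensitive hashing.

Assigning one random variable to each cluster is also a known idea. Noarov and Roth [3] round predictors with one seed per cell of a partition. Casacuberta et al. [4, Section 5.2] give a short argument of this kind using Hoeffding's inequality. These works, like that of Larsen et al. [5, Section 3.1], use full or higher-order independence, which the hashing theorem does not assume.

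Combining pairwise independence with Chebyshev's inequality is classical; see Chor and Goldreich [6]. Identity (1) is known in forecast evaluation as Spiegelhalter's decomposition of the Brier score [7]. Our contribution is the shorter proof obtained by applying this identity inside each cluster.

## 2 Stochastic Classifiers

We use the setting of [1]. A *stochastic classifier* is a function $f:\mathcal X\to[0,1]$, giving the probability of a positive prediction. It is *deterministic* if its values lie in $\{0,1\}$. Instances follow a distribution $\mathcal D_x$, and all functions are assumed measurable.

A *metric* consists of a loss $\ell:\{0,1\}^2\to[0,1]$, a set $\mathcal X_\ell\subseteq\mathcal X$ of positive probability, and a conditional distribution for the label $y$ given $x$. (The losses in [1] are $\{0,1\}$-valued, a restriction we will not need.) Once a metric is fixed, all probabilities and expectations over $(x,y)$ use its label distribution and are conditioned on $x\in\mathcal X_\ell$. Its value on $f$ is

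$$E_f(\ell)=\mathbb E_{x,y}\big[f(x)\,\ell(1,y)+(1-f(x))\,\ell(0,y)\big].$$

Fix a map $\pi:\mathcal X\to\mathcal C$ into a finite set of *clusters*. For a given metric, let $\mu_c=\Pr_x\{\pi(x)=c\}$, and for $\beta\ge0$ put

$$V_\ell(\beta)=\sum_c\mu_c^2\;\mathbb E_x\big[\beta+f(x)(1-f(x))\;\big|\;\pi(x)=c\big].$$

Clusters with $\mu_c=0$ are omitted from all sums.

### 2.1 Hashing

A finite family $\mathcal H$ of functions $h:\mathcal C\to[k]$ is *pairwise independent* if, for $h\sim\mathrm{Unif}(\mathcal H)$, the values $h(c)$ are uniform on $[k]$ and any two of them are independent.

**Theorem 1** (Cotter et al. [1, Theorem 3]). *Consider a stochastic classifier $f$ and $m$ metrics $(\ell_i,\mathcal X_{\ell_i})$, whose label distributions may differ. Draw $h$ uniformly from a pairwise independent family, and set*

$$\hat f_h(x)=\mathbf 1\left\{f(x)\ge\frac{2h(\pi(x))-1}{2k}\right\}.$$

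*For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $i\in[m]$ satisfies*

$$\big|E_f(\ell_i)-E_{\hat f_h}(\ell_i)\big|<\frac1{2k}+\sqrt{\frac m\delta\,V_{\ell_i}\!\left(\frac1{2k}\right)}.$$

The complete proof is in Appendix A.1, and Table 1 compares it with the original. The first row reflects the cluster-by-cluster viewpoint discussed in Section 1.1. That viewpoint still leaves the variance within a cluster to be estimated. The remaining rows come from bounding it by the mean squared error about $f(x)$, which (1) supplies directly.

Table 1: Steps in the proof of [1, Lemma 1], and what replaces them.

| Original step | Replacement |
|---|---|
| Expand the variance over two examples, cancel cross-cluster terms, and regroup into covariances | Add the variances of the clusters |
| Build a quantized classifier $g$, show that it hashes to the same classifiers as $f$, and transfer the bounds | Not needed |
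| Apply Cauchy–Schwarz to covariances, then Jensen to standard deviations | One use of $(\mathbb E U)^2\le\mathbb E U^2$ |
| Split into cases using that the loss is binary | $\lvert\ell(1,y)-\ell(0,y)\rvert\le1$ |
| Compute the variance $g(1-g)$ and compare it with $f(1-f)$ | Identity (1) |

Appendix A.2 checks that the coefficient of the square root cannot be reduced.

## 3 Stochastic Ensembles

Now let $f=\sum_{j=1}^np_j\hat g_j$, where the $\hat g_j$ are deterministic classifiers and $p$ is a probability vector. Divide $[0,1)$ into consecutive half-open intervals $I_1,\dots,I_n$ of lengths $p_1,\dots,p_n$. Given a score $q:\mathcal X\to\mathbb R$ and shifts $r=(r_c)_{c\in\mathcal C}$, set $\hat f_r(x)=\hat g_j(x)$, where $I_j$ is the interval containing $(q(x)+r_{\pi(x)})\bmod1$.

**Theorem 2** (Cotter et al. [1, Theorem 4]). *Let the shifts be uniform on $[0,1)$ and pairwise independent. For any $m$ metrics and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. Every metric with $V_{\ell_i}(0)>0$ satisfies*

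$$\big|E_f(\ell_i)-E_{\hat f_r}(\ell_i)\big|<\sqrt{\frac m\delta\,V_{\ell_i}(0)},$$

*and every metric with $V_{\ell_i}(0)=0$ is preserved exactly.*

The statement in [1] does not separate the case $V_{\ell_i}(0)=0$, in which a strict inequality is impossible. It also assumes independent shifts, although [1, Appendix B.5.1] observes that pairwise independence is enough. The proof is in Appendix A.3.

## References

[1] A. Cotter, M. Gupta and H. Narasimhan. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[2] J. Wu, Y. Chen and Y. Liu. Metric-fair classifier derandomization. arXiv:2206.07826, 2022.

[3] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[4] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold, K. Stavropoulos and P. Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

[5] K. G. Larsen, O. Montasser and N. Zhivotovskiy. Derandomizing multi-distribution learning. arXiv:2409.17567, 2024.

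[6] B. Chor and O. Goldreich. On the power of two-point based sampling. *Journal of Complexity*, 5:96–106, 1989.

[7] D. J. Spiegelhalter. Probabilistic prediction in patient management and clinical trials. *Statistics in Medicine*, 5:421–433, 1986.

## Appendix A: Proofs

All integrands below are bounded, so expectations may be exchanged freely.

### A.1 Hashing

**Lemma 1.** *Let $r=(r_c)_{c\in\mathcal C}$ be pairwise independent random variables, and let $\hat f_r(x)\in\{0,1\}$ be a function of $x$ and $r_{\pi(x)}$. Suppose that $|\mathbb E_r\hat f_r(x)-f(x)|\le\beta$ for all $x$. Then, for any metric, $\Delta=E_{\hat f_r}(\ell)-E_f(\ell)$ satisfies*

$$|\mathbb E_r\Delta|\le\beta\qquad\text{and}\qquad\operatorname{Var}_r\Delta\le V_\ell(\beta).$$

*Proof.* Put $e=\hat f_r(x)-f(x)$ and $w=\ell(1,y)-\ell(0,y)\in[-1,1]$. Then $\Delta=\mathbb E_{x,y}[we]$, so $|\mathbb E_r\Delta|\le\mathbb E_x|\mathbb E_re|\le\beta$.

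Write $\Delta=\sum_c\mu_cZ_c$, where $Z_c=\mathbb E_{x,y}[we\mid\pi(x)=c]$. Each $Z_c$ is a function of $r_c$ alone, so the $Z_c$ are pairwise independent and variances add:

$$\operatorname{Var}_r\Delta=\sum_c\mu_c^2\operatorname{Var}_rZ_c\le\sum_c\mu_c^2\,\mathbb E_r[Z_c^2]\le\sum_c\mu_c^2\,\mathbb E_x\big[\mathbb E_r[e^2]\;\big|\;\pi(x)=c\big].$$

The last step uses $(\mathbb EU)^2\le\mathbb EU^2$ and $w^2\le1$. Finally, (1) and $|1-2f(x)|\le1$ give

$$\mathbb E_r[e^2]=f(x)(1-f(x))+(1-2f(x))\,\mathbb E_re\le f(x)(1-f(x))+\beta.\qquad\square$$

*Proof of Theorem 1.* Exactly $\lfloor kf(x)+\frac12\rfloor$ of the $k$ equally likely thresholds $(2j-1)/2k$ are at most $f(x)$. This count is within $\frac12$ of $kf(x)$, so Lemma 1 applies with $r_c=h(c)$ and $\beta=1/2k$.

Let $\Delta_i$ be the error on metric $i$, and let $t_i=\sqrt{mV_{\ell_i}(\beta)/\delta}$, which is positive because $\beta>0$. Chebyshev's inequality and a union bound give

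$$\Pr\big\{\exists i:\ |\Delta_i-\mathbb E\Delta_i|\ge t_i\big\}\le\sum_{i}\frac{V_{\ell_i}(\beta)}{t_i^2}\le\delta. \tag{2}$$

Outside this event, $|\Delta_i|<\beta+t_i$ for every $i$. $\square$

### A.2 Sanity Check

We confirm that Theorem 1 becomes false if its square root is multiplied by any constant $\gamma\in(0,1)$. The example is the standard one of random affine parities, and neither proof depends on it.

Let $\mathcal X=\mathcal C=\mathbb F_2^d$ carry the uniform distribution, with $N=2^d>m$. Take $\pi$ to be the identity, $f\equiv\frac12$, and $k=2^b$ with $b\ge1$. Let $h(x)-1$ have binary digits $Ax+v$, for independent uniform $A\in\mathbb F_2^{b\times d}$ and $v\in\mathbb F_2^b$. This family is pairwise independent, since $A(x-x')$ is uniform for $x\ne x'$, and $Ax+v$ is uniform given $A$.

Here $\hat f_h(x)=1$ exactly when the leading digit is zero. Thus $\hat f_h(x)=1+a\cdot x+v_1$ in $\mathbb F_2$, where $a$ is the first row of $A$.

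Choose distinct $a_1,\dots,a_m\in\mathbb F_2^d$, and let metric $i$ be the misclassification rate on all of $\mathcal X$ for the label $y=a_i\cdot x$. Its value on $f$ is $\frac12$. If $a=a_i$, its value on $\hat f_h$ is $0$ or $1$. Hence some metric has error $\frac12$ with probability at least $m/N$. The modified bound would be

$$\frac1{2k}+\gamma\sqrt{\frac m{\delta N}\left(\frac14+\frac1{2k}\right)}.$$

For large $k$ and $\delta$ just below $m/N$, this is less than $\frac12$, so it fails with probability greater than $\delta$.

### A.3 Stochastic Ensemble

*Proof of Theorem 2.* For each $x$, the point $(q(x)+r_{\pi(x)})\bmod1$ is uniform on $[0,1)$. Therefore $\mathbb E_r\hat f_r(x)=\sum_jp_j\hat g_j(x)=f(x)$, and Lemma 1 applies with $\beta=0$. If $V_{\ell_i}(0)=0$, then $\Delta_i$ has mean and variance zero, so it vanishes almost surely. Applying (2) to the remaining indices proves the theorem. $\square$
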